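# Hessian approximations that make the ADMM-based SQP method superlinearly convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADMM-based SQP method of Liu and Jian replaces the quadratic programming (QP) subproblem of sequential quadratic programming (SQP) by one sweep of two small QPs and a multiplier step. We show that the superlinear convergence of SQP can be recovered within this iteration, solely through the choice of the Hessian approximations. We assume Lipschitz gradients, an objective bounded below on the feasible set, full row rank of the second constraint matrix, and a fixed penalty above an explicit bound. Our rule uses one gradient per block and sweep, no line search and no exchange of curvature matrices, and every cluster point is a KKT point. Suppose that a cluster point satisfies the second-order sufficient condition, with locally Lipschitz Hessians and strictly convex exact block subproblems. Then the whole sequence converges, with error at most $(C/k)^{k/6}$ after $k$ sweeps for large $k$. With exact second-order information, the error is squared every three sweeps. We also prove that, on strongly convex quadratic problems, constant matrices fail to give superlinear convergence from almost every starting point, and that no two prescribed sweeps solve the problem from all starting points.

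**Keywords:** Nonconvex optimization; SQP; ADMM; Quasi-Newton methods; Superlinear convergence

## 1 Introduction

Splitting methods are attractive for separable optimization because they work on one block of variables at a time. The usual price is a slow final rate of convergence. This paper asks whether that price must be paid for the problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

where $f:R^{n_1}\to R$ and $g:R^{n_2}\to R$ are smooth and possibly nonconvex, $0\ne A\in R^{m\times n_1}$, and $B\in R^{m\times n_2}$ has full row rank.

The alternating direction method of multipliers (ADMM) [1] alternates block minimizations of the augmented Lagrangian

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2 \tag{2}$$

with an ascent step in $\lambda$. Its convergence for nonconvex problems is studied in [2–4]. Variable metrics are treated in [5], where linear and sublinear rates are derived from the Łojasiewicz inequality. SQP, in contrast, converges superlinearly with suitable quasi-Newton matrices [6], but it solves a QP in all the variables at each step.

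Liu and Jian [7] combined the two methods by applying one ADMM sweep to each QP subproblem. With quadratic Bregman kernels, which we absorb into the symmetric matrices $H_k^x$ and $H_k^y$, their iteration is

$$y^{k+1}=\arg\min_y\Big\{\nabla g(y^k)^Ty+\tfrac12\|y-y^k\|^2_{H_k^y}-(\lambda^k)^TBy+\tfrac\beta2\|Ax^k+By-b\|^2\Big\}, \tag{3a}$$

$$\lambda^{k+1}=\lambda^k-\beta(Ax^k+By^{k+1}-b), \tag{3b}$$

$$x^{k+1}=\arg\min_x\Big\{\nabla f(x^k)^Tx+\tfrac12\|x-x^k\|^2_{H_k^x}-(\lambda^{k+1})^TAx+\tfrac\beta2\|Ax+By^{k+1}-b\|^2\Big\}. \tag{3c}$$

We have shifted the index of $x$ by one, which leaves the sequence of operations unchanged, and we call (3) a *sweep*. In [7], convergence is proved for bounded matrices that dominate the Lipschitz constants of the gradients. No rate and no rule for the matrices are given. The natural question is whether some rule makes (3) superlinearly convergent, as SQP is.

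The superlinear splitting methods known to us all leave the form (3). ALADIN [8] adds a coupled QP to every iteration. The decentralized SQP method of [9] runs an inner ADMM loop to a relative accuracy that tends to zero. The splitting SQP schemes of [10, 11] use line searches, and [11] lists superlinear convergence among the difficulties of distributed methods. Closest to our aim, Themelis, Stella and Patrinos [12] obtain global and superlinear convergence for nonconvex problems, allowing a nonsmooth block. They combine exact block minimizations with quasi-Newton steps and a line search on an envelope function.

In this paper we answer the question for (3) itself, with a fixed penalty and the unit dual step. The main point is an explicit symmetric correction of $H^y_k$ with two properties: the subproblem stays strictly convex, and three sweeps, of which only the second is corrected, solve a nondegenerate QP exactly. The correction depends on $f$ only through a matrix of order at most $m$, which the $y$-block can learn from the vectors that ADMM already exchanges. For Lipschitz gradients, an objective bounded below on the feasible set and a sufficiently large $\beta$, we obtain a gradient-only rule whose KKT residuals are square summable (Theorem 1). At a cluster point satisfying the second-order conditions of Assumption 2, it converges superlinearly, from any initial matrices (Theorem 2). With exact second-order information the error is squared every three sweeps (Theorem 3). Theorem 4 shows that the matrices admitted in [7] never give superlinear convergence. It also rules out constant matrices and two-sweep cycles on strongly convex quadratic problems.

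Several tools are borrowed. Finite termination through a neighbor's Schur complement is familiar in domain decomposition [13], and combining an exactly terminating design with a running estimate is the principle of adaptive deadbeat control [14]. Our secant analysis follows the bounded deterioration argument of [15]; see [16] for an online learning version with eigenvector tests and explicit rates. We also use relaxation steps for linear inequalities [17], a residual safeguard in the spirit of [18], and a potential of Di Pillo–Grippo type [19].

Section 2 describes the method, Sect. 3 contains the analysis, and Sect. 4 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|x\|_H^2:=x^THx$. The smallest positive eigenvalues of $AA^T$ and $BB^T$ are $\sigma_A$ and $\sigma_B$, and $B^\dagger:=B^T(BB^T)^{-1}$. Further,

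$$w:=(x,y,\lambda),\qquad \Delta w^k:=w^k-w^{k-1},\qquad r^k:=Ax^k+By^k-b,\qquad \pi^k:=\lambda^k-\beta r^k.$$

The residual $\rho(w):=\|\nabla\mathcal L_\beta(w)\|$ vanishes exactly at the KKT points of (1). Convergence is R-superlinear if $\|w^k-w^*\|^{1/k}\to0$.

## 2 Preliminaries and the proposed method

Put $P_k:=H_k^x+\beta A^TA$ and $Q_k:=H_k^y+\beta B^TB$. We only consider sweeps with $P_k,Q_k\succ0$, so that both subproblems are strictly convex. Note that

$$\nabla\mathcal L_\beta(w^k)=\big(\nabla f(x^k)-A^T\pi^k,\ \nabla g(y^k)-B^T\pi^k,\ -r^k\big). \tag{4}$$

The optimality conditions of (3a) and (3c) are

$$Q_k\Delta y^{k+1}=-\nabla_y\mathcal L_\beta(w^k),\qquad P_k\Delta x^{k+1}=-\nabla_x\mathcal L_\beta(x^k,y^{k+1},\lambda^{k+1}), \tag{5}$$

or equivalently

$$\nabla g(y^k)+H_k^y\Delta y^{k+1}=B^T\lambda^{k+1},\qquad \nabla f(x^k)+H_k^x\Delta x^{k+1}=A^T\pi^{k+1}. \tag{6}$$

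We need two standard facts about Schur complements.

**Lemma 1** *Let $J$ have full row rank, and let $X$ be symmetric with $X_\beta:=X+\beta J^TJ\succ0$. Put $S=S(X,J):=(JX_\beta^{-1}J^T)^{-1}-\beta I$. Then*

(i) *$v^TSv=\min\{d^TXd:Jd=v\}$ for all $v$;*

(ii) *$SJd-h=(S+\beta I)JX_\beta^{-1}(Xd-J^Th)$ for all $d$ and $h$.*

*Proof* On $\{Jd=v\}$ we have $d^TXd=d^TX_\beta d-\beta\|v\|^2$. This is minimized at $d=X_\beta^{-1}J^T(S+\beta I)v$, which gives (i). For (ii), apply $(S+\beta I)JX_\beta^{-1}$ to the identity $Xd-J^Th=X_\beta d-J^T(h+\beta Jd)$. □

Let the columns of $Z$ and $W$ be orthonormal bases of $\operatorname{range}A$ and of $\{y:By\in\operatorname{range}A\}$, respectively. A *model* is a triple $\theta=(F,G,D)$ of symmetric matrices. It serves as an estimate of the *exact model*

$$\theta(w):=\big(\nabla^2f(x),\ \nabla^2g(y),\ S(\nabla^2f(x),Z^TA)\big), \tag{7}$$

which is defined when the Hessians exist and $\nabla^2f(x)+\beta A^TA\succ0$. Let $\ell_f,\ell_g$ be Lipschitz constants of $\nabla f,\nabla g$. The *margin* $\mu(\theta)$ is the smallest eigenvalue occurring in the six matrices

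$$\begin{gathered}F+\beta A^TA,\qquad 2\ell_fI-F,\qquad G+\beta B^TB,\qquad 2\ell_gI-G,\\ \tfrac{\beta}{20}I-D,\qquad W^T(G+B^TZDZ^TB)W.\end{gathered} \tag{8}$$

The method is built from three operations on models.

**The cycle.** For a model with positive margin, define

$$Q:=G+\beta B^TB,\quad R:=\beta BQ^{-1}B^T,\quad N:=R^{-1},\quad E:=Z(I-D/\beta)^{-1}Z^T,\quad K:=I-2E,$$

and

$$M:=I-E+K+K(E-R)^{-1}K,\qquad \widehat G:=G+\beta B^T(M^{-1}-N)B. \tag{9}$$

Lemma 2 below shows that these symmetric matrices are well defined. A *cycle* consists of three sweeps with

$$(H^x,H^y)=(F,G),\quad(F,\widehat G),\quad(F,G). \tag{10}$$

**The secant update.** Number the points of a cycle $w^0,\dots,w^3$. To each $X\in\{F,G,D\}$ we attach pairs $(d_i^X,h_i^X)$:

$$\begin{aligned}
d_i^F&:=\Delta x^i, & h_i^F&:=\nabla f(x^i)-\nabla f(x^{i-1}), & i&=1,2,3,\\
d_i^G&:=\Delta y^i, & h_i^G&:=\nabla g(y^i)-\nabla g(y^{i-1}), & i&=1,2,3,\\
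d_i^D&:=Z^TA\Delta x^i, & h_i^D&:=Z^T(\pi^i-\pi^{i-1}), & i&=2,3.
\end{aligned}$$

The secant errors are $e_i^X:=h_i^X-Xd_i^X$. Put

$$\delta^2:=\rho(w^0)^2+\sum_{X,i}\|d_i^X\|^2,\qquad \eta^2:=\sum_{X,i}\|e_i^X\|^2.$$

After the cycle, each $X$ is replaced by

$$X^+:=X+\frac1{2\delta^2}\sum_i\big(e_i^X(d_i^X)^T+d_i^X(e_i^X)^T\big). \tag{11}$$

**The cut.** Suppose that $\mu(\theta)<\nu$. Choose a matrix $L(\theta)$ from (8) and a unit vector $v$ with $v^TL(\theta)v<\nu$. A *cut at level $\nu$* projects $\theta$, in the Frobenius norm, onto $\{\theta':v^TL(\theta')v\ge2\nu\}$. The function $\theta'\mapsto v^TL(\theta')v$ is affine and nonconstant, so this is an explicit projection onto a half-space.

**Algorithm 1**

**Step 0.** Choose $w^0$, any model $\theta$, $\tau>0$ and $\nu_0\in(0,1]$. Set $k:=0$ and $q:=0$.

**Step 1.** If $\rho(w^k)=0$, stop. If $\rho(w^k)>\tau$, go to Step 4. Otherwise set $\tau:=\rho(w^k)/2$ and $\nu:=\nu_0/\sqrt{1+q}$.

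**Step 2.** If $\mu(\theta)<\nu$, make a cut at level $\nu$, set $q:=q+1$, and go to Step 4.

**Step 3.** Perform the cycle (10) from $w^k$ and update $\theta$ by (11). Set $k:=k+3$ and go to Step 1.

**Step 4.** Perform one *safe sweep*, with $H_k^x=2\ell_fI$ and $H_k^y=2\ell_gI$. Set $k:=k+1$ and go to Step 1.

*Remark 1* Every iterate is produced by (3), and none is rejected. The $x$-block stores $F$, and the $y$-block stores $G$ and $D$. The pairs for $D$ involve only $Ax^k$, $By^k$ and $\lambda^k$. Thus, once $Z$ is known, the blocks exchange the usual ADMM vectors and a few scalars for $\rho$, $\delta$ and $\mu$. No linear system in the joint variable $(x,y)$ is solved.

*Remark 2* In the scalar case $A=B=1$ with $D=F$ and $F+G>0$, formula (9) gives $\widehat G+\beta=F+G+O(1/\beta)$. So the correction roughly replaces the curvature of the penalty term by that of the other block. In particular, $\widehat G$ may have large negative eigenvalues.

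## 3 Convergence analysis

**Assumption 1**

(i) $\nabla f$ and $\nabla g$ are Lipschitz continuous with constants $\ell_f,\ell_g>0$;

(ii) $B$ has full row rank, and $f(x)+g(y)$ is bounded below on the feasible set of (1);

(iii) $\beta\ge40\max\{\ell_f/\sigma_A,\ \ell_g/\sigma_B\}$.

In Lemmas 2–4, the letters $c$ and $C$ denote positive constants that depend only on $\ell_f,\ell_g,A,B,\beta$. Later they may also depend on $f$, $g$ and the run, but never on the iteration index. We first show that a cycle is well defined.

**Lemma 2** *Suppose that Assumption 1 holds and $\mu(\theta)\ge\nu$ with $\nu\in(0,1]$. Then $K$ and $E-R$ are nonsingular, and $\frac14I\preceq M\preceq(C/\nu)I$. The matrices in (10) have norm at most $C$ and satisfy $P_k,Q_k\succeq c\nu^2I$. The points of the cycle satisfy*

$$\rho(w^i)+\|w^i-w^0\|\le C\nu^{-12}\rho(w^0),\qquad i=0,\dots,3. \tag{12}$$

*Proof* Put $\Phi:=D/\beta$ and $\Sigma:=\Phi+Z^TNZ-I$. We have $\beta(N-I)=S(G,B)$. Using the trial point $B^\dagger v$ in Lemma 1(i), together with $G\preceq2\ell_gI$, gives $0\prec N\preceq1.05I$.

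Given a vector $t$, let $y$ attain the minimum in Lemma 1(i) for $v=Zt$. Then $y\in\operatorname{range}W$, $\|t\|\le\|B\|\|y\|$, and

$$\beta t^T\Sigma t=y^T(G+B^TZDZ^TB)y\ge\nu\|y\|^2.$$

Since $\Phi\preceq0.05I$, it follows that

$$\frac{\nu}{\beta\|B\|^2}I\preceq\Sigma\preceq0.1I,\qquad\|\Phi\|\le0.05,\qquad Z^TNZ\succeq0.95I. \tag{13}$$

On $\operatorname{range}A$, the eigenvalues of $E$ therefore lie in $[\frac{20}{21},\frac{20}{19}]$, and those of $-K$ lie in $[\frac{19}{21},\frac{21}{19}]$. On the orthogonal complement, $E=0$ and $K=I$. Hence $K$ is nonsingular. Using $ENZ=Z(I-\Phi)^{-1}\Sigma+Z$, one checks by multiplication that

$$(E-R)^{-1}=NZ\Sigma^{-1}Z^TN-N. \tag{14}$$

With (13), this yields $\|M\|\le C/\nu$.

For the lower bound, write $p=Zp_1+p_2$ with $Z^Tp_2=0$. Then $\zeta:=Kp=Z\zeta_1+p_2$ with $\|\zeta_1\|\ge\frac{19}{21}\|p_1\|$. Put $a:=Z^TN\zeta$. By (9), (13) and (14),

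$$\begin{aligned}p^TMp&=2\|p\|^2-3p^TEp-\zeta^TN\zeta+a^T\Sigma^{-1}a\\
&\ge0.95\|p_2\|^2-\tfrac{22}{19}\|p_1\|^2-1.05\|\zeta_1\|^2+10\|a\|^2\\
&\ge0.95\|p_2\|^2-2.5\|\zeta_1\|^2+10\|a\|^2.\end{aligned}$$

The matrix $N':=1.05I-N$ satisfies $0\preceq N'\preceq1.05I$ and $Z^TN'Z\preceq0.1I$. Thus $\|Z^TNp_2\|^2=\|Z^TN'p_2\|^2\le0.105\|p_2\|^2$. From $a=Z^TNZ\zeta_1+Z^TNp_2$ we get

$$0.95^2\|\zeta_1\|^2\le2\|a\|^2+0.21\|p_2\|^2,$$

and so $3\|\zeta_1\|^2\le10\|a\|^2+0.7\|p_2\|^2$. Consequently,

$$p^TMp\ge0.25\|p_2\|^2+0.5\|\zeta_1\|^2\ge\tfrac14\|p\|^2.$$

The matrices $F$ and $G$ are bounded by (8). So is $\widehat G$, because $\|M^{-1}\|\le4$ and $\|N\|\le1.05$. Lemma 1(i) gives $Q\succeq\beta B^TNB$, and $M^{-1}\succeq c\nu N$ for some $c\le1$. Therefore

$$\widehat Q:=\widehat G+\beta B^TB=(Q-\beta B^TNB)+\beta B^TM^{-1}B\succeq c\nu Q\succeq c\nu^2I.$$

The other matrices $P_k,Q_k$ of the cycle are at least $\nu I$. Finally, (3b), (5) and the Lipschitz continuity of $\nabla\mathcal L_\beta$ give $\|\Delta w^{i+1}\|+\rho(w^{i+1})\le C\nu^{-4}\rho(w^i)$. Three applications prove (12). □

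The next lemma is the core of the analysis. The residual at the end of a cycle is bounded by the secant errors alone.

**Lemma 3** *Under the assumptions of Lemma 2, $\rho(w^3)\le C_\nu\eta$, where $C_\nu$ depends only on $\nu,\ell_f,\ell_g,A,B,\beta$.*

*Proof* Write $O(\eta)$ for a vector of norm at most $C_\nu\eta$. By Lemma 2 and its proof, all matrices used below, including $K^{-1}$ and $\widehat Q^{-1}$, are bounded in terms of the listed quantities. Put

$$u^i:=A\Delta x^i,\qquad v^i:=B\Delta y^i,\qquad\gamma^i:=\nabla_y\mathcal L_\beta(w^i).$$

Then $u^i=r^i-r^{i-1}-v^i$, and (3b) gives $\pi^i-\pi^{i-1}=-\beta(r^i+v^i)$. Hence (4) and (6) imply, for $i=1,2,3$,

$$\nabla f(x^i)-A^T\pi^i=e_i^F,\qquad \gamma^i=\gamma^{i-1}+Q\Delta y^i+\beta B^Tr^i+e_i^G. \tag{15}$$

For $i=2,3$, the definition of $e_i^D$ can be written as

$$(I-\Phi)Z^Tu^i=Z^T(2r^i-r^{i-1})+e_i^D/\beta.$$

Since $u^i=ZZ^Tu^i$, we obtain $u^i=E(2r^i-r^{i-1})+O(\eta)$, that is,

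$$Kr^i=(I-E)r^{i-1}+v^i+O(\eta),\qquad i=2,3. \tag{16}$$

In the first sweep, $Q\Delta y^1=-\gamma^0$. Thus $\gamma^1=\beta B^Tr^1+O(\eta)$ by (15).

In the second sweep, $\widehat Q\Delta y^2=-\gamma^1$. By (9) we have $\widehat QQ^{-1}B^T=B^TM^{-1}R$, so $\widehat Q^{-1}B^T=Q^{-1}B^TNM$. It follows that

$$v^2=-Mr^1+O(\eta),\qquad\gamma^2=\beta B^T(r^1+r^2-NMr^1)+O(\eta).$$

Now (16) gives

$$Kr^2=(I-E-M)r^1+O(\eta). \tag{17}$$

Inserting the definition of $M$ and multiplying by $(E-R)K^{-1}$, we find

$$Kr^1+(E-R)(r^1+r^2)=O(\eta). \tag{18}$$

In the third sweep, $Q\Delta y^3=-\gamma^2$. Hence

$$v^3=Mr^1-R(r^1+r^2)+O(\eta),\qquad\gamma^3=\beta B^Tr^3+O(\eta).$$

Insert $v^3$ into (16) and eliminate $Mr^1$ by (17). Since $I-E-R=K+E-R$,

$$Kr^3=(I-E-R)(r^1+r^2)-Kr^2+O(\eta)=Kr^1+(E-R)(r^1+r^2)+O(\eta).$$

By (18), $r^3=O(\eta)$, and then $\gamma^3=O(\eta)$. The remaining component of $\nabla\mathcal L_\beta(w^3)$ is $e_3^F$ by (15). □

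To control the method far from a solution, we use the potential

$$\Psi(w):=\mathcal L_\beta(w)+\frac3{\beta\sigma_B}\|z(w)\|^2,\qquad z(w):=\nabla g(y)-B^T\lambda.$$

**Lemma 4** *Suppose that Assumption 1 holds. Then*

(i) *with $r=Ax+By-b$,*

$$\Psi(w)\ge f(x)+g(y-B^\dagger r)+\frac{2}{\beta\sigma_B}\|z(w)\|^2+\frac\beta5\|r\|^2;$$

(ii) *$\Psi(w')\le\Psi(w)+C(\rho(w)^2+\|w'-w\|^2)$ for all $w,w'$;*

(iii) *a safe sweep satisfies $\Psi(w^{k+1})\le\Psi(w^k)-c(\rho(w^k)^2+\|\Delta w^{k+1}\|^2)$.*

*Proof* (i) We have $\|B^\dagger r\|^2\le\|r\|^2/\sigma_B$. The descent lemma and Young's inequality give

$$\begin{aligned}g(y-B^\dagger r)&\le g(y)-\lambda^Tr-z(w)^TB^\dagger r+\frac{\ell_g}{2\sigma_B}\|r\|^2\\&\le g(y)-\lambda^Tr+\frac{\|z(w)\|^2}{\beta\sigma_B}+\Big(\frac\beta4+\frac\beta{80}\Big)\|r\|^2,\end{aligned}$$

and the claim follows.

(ii) This holds because $\nabla\mathcal L_\beta$ and $z$ are Lipschitz continuous and $\|z(w)\|\le C\rho(w)$.

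(iii) Write $z^k:=z(w^k)$ and omit the index $k+1$ on differences. By (5) and the descent lemma, steps (3a) and (3c) decrease $\mathcal L_\beta$ by at least $\frac32\ell_g\|\Delta y\|^2$ and $\frac32\ell_f\|\Delta x\|^2$. Step (3b) increases it by $\|\Delta\lambda\|^2/\beta$. By (6),

$$B^T\Delta\lambda=z^k+2\ell_g\Delta y,\qquad\|z^{k+1}\|\le3\ell_g\|\Delta y\|.$$

In particular, $\sigma_B\|\Delta\lambda\|^2\le2\|z^k\|^2+8\ell_g^2\|\Delta y\|^2$. Therefore

$$\Psi(w^{k+1})-\Psi(w^k)\le-\frac{\|z^k\|^2}{\beta\sigma_B}-\Big(\frac32-\frac{35}{40}\Big)\ell_g\|\Delta y\|^2-\frac32\ell_f\|\Delta x\|^2\le-c\|\Delta w\|^2.$$

Finally, $\rho(w^k)\le C\|\Delta w\|$ by (3b) and (5). □

We can now prove global convergence. If Algorithm 1 stops, it does so at a KKT point, so from here on we consider infinite runs.

**Theorem 1** *Suppose that Assumption 1 holds, and let $\{w^k\}$ be generated by Algorithm 1. Then $\{H_k^x\}$ and $\{H_k^y\}$ are bounded, all subproblems are strictly convex, and*

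$$\sum_{k=0}^\infty\big(\rho(w^k)^2+\|\Delta w^{k+1}\|^2\big)<\infty. \tag{19}$$

*In particular, every cluster point is a KKT point of (1). If the objective is coercive on the feasible set, then $\{w^k\}$ is bounded.*

*Proof* The claims about the matrices follow from Lemma 2. Call each visit to Step 2 an *attempt*, and number the attempts $j=0,1,\dots$. At attempt $j$ we have $\rho(w^k)\le C2^{-j}$ and $\nu\ge\nu_0/\sqrt{1+j}$. If this attempt starts a cycle, (12) gives

$$\rho(w^{k+i})+\|w^{k+i}-w^k\|\le\epsilon_j:=C(1+j)^62^{-j},\qquad i=0,\dots,3. \tag{20}$$

Since $\sum_j\epsilon_j^2<\infty$, the cycles contribute a finite amount to (19). By Lemma 4(ii), they also increase $\Psi$ by a finite total amount. The point $(x,y-B^\dagger r)$ is feasible, so $\Psi$ is bounded below by Lemma 4(i). Summing Lemma 4(iii) over the safe sweeps completes the proof of (19).

The same estimates show that $\Psi(w^k)$ is bounded above. Under coercivity, Lemma 4(i) then bounds $x^k$, $y^k-B^\dagger r^k$, $r^k$ and $z(w^k)$. Hence $y^k$ and $\lambda^k$ are bounded too. □

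This proof does not use the way in which $\theta$ is changed between attempts. For the rate of convergence we need second-order conditions.

**Assumption 2** The point $w^*=(x^*,y^*,\lambda^*)$ is a KKT point of (1), and

(i) $f$ and $g$ have Lipschitz continuous Hessians near $x^*$ and $y^*$;

(ii) $d_x^T\nabla^2f(x^*)d_x+d_y^T\nabla^2g(y^*)d_y>0$ whenever $(d_x,d_y)\ne0$ and $Ad_x+Bd_y=0$;

(iii) $\nabla^2g(y^*)+\beta B^TB\succ0$.

*Remark 3* Condition (iii) says that (3a) is strictly convex when the exact Hessian is used. By (ii), $\nabla^2g(y^*)$ is positive definite on $\ker B$, so (iii) holds for all sufficiently large $\beta$. It follows from (ii) and Assumption 1 without increasing $\beta$ if $g$ is convex, if $B$ is square, or if $A$ has full row rank. For the last case, exchange the blocks in the first step of the next proof.

**Lemma 5** *Suppose that Assumptions 1 and 2 hold. Then $\theta^*=(F^*,G^*,D^*):=\theta(w^*)$ is defined and $\mu(\theta^*)>0$. Moreover, for $w$ near $w^*$,*

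$$c\|w-w^*\|\le\rho(w)\le C\|w-w^*\|. \tag{21}$$

*Proof* For $d_x\ne0$, take $d_y=-B^\dagger Ad_x$ in Assumption 2(ii). This gives

$$0<d_x^TF^*d_x+(\ell_g/\sigma_B)\|Ad_x\|^2,$$

so $F^*+\beta A^TA\succ0$ and $D^*$ is defined. The next three matrices in (8) are positive definite by Assumptions 1(i) and 2(iii). Lemma 1(i) gives $D^*\preceq(\ell_f/\sigma_A)I\preceq\frac\beta{40}I$, which settles the fifth.

For the sixth, let $0\ne d_y\in\operatorname{range}W$, and let $d_x$ minimize $d_x^TF^*d_x$ subject to $Ad_x=-Bd_y$. By Lemma 1(i),

$$d_y^T(G^*+B^TZD^*Z^TB)d_y=d_y^TG^*d_y+d_x^TF^*d_x>0.$$

Finally, $[A\ B]$ has full row rank, so Assumption 2(ii) makes the KKT matrix $\nabla^2\mathcal L_\beta(w^*)$ nonsingular. This implies (21). □

**Lemma 6** *For every symmetric $X^*$, the update (11) satisfies*

$$\|X^+-X^*\|_{\rm F}^2\le\|X-X^*\|_{\rm F}^2-\frac1{2\delta^2}\sum_i\|e_i^X\|^2+\frac2{\delta^2}\sum_i\|h_i^X-X^*d_i^X\|^2.$$

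*Proof* Drop the superscript $X$ and put $n_i:=h_i-X^*d_i$. Then $(X-X^*)d_i=n_i-e_i$. Also $\|X^+-X\|_{\rm F}^2\le\delta^{-2}\sum_i\|e_i\|^2$ by the Cauchy–Schwarz inequality. Expanding the square gives

$$\|X^+-X^*\|_{\rm F}^2-\|X-X^*\|_{\rm F}^2\le\delta^{-2}\sum_i\big(2e_i^Tn_i-\|e_i\|^2\big).$$

It remains to use $2e_i^Tn_i\le\frac12\|e_i\|^2+2\|n_i\|^2$. □

We come to the main result. Neither the starting point nor the initial model has to be close to its limit or to the exact one.

**Theorem 2** *Suppose that Assumption 1 holds, and that the sequence $\{w^k\}$ generated by Algorithm 1 has a cluster point $w^*$ satisfying Assumption 2. Then*

(i) *$w^k\to w^*$, and only finitely many cuts and safe sweeps occur;*

(ii) *for some index $k_0$,*

$$\sum_{j=0}^\infty\left(\frac{\|w^{k_0+3j+3}-w^*\|}{\|w^{k_0+3j}-w^*\|}\right)^2<\infty;$$

(iii) *$\|w^k-w^*\|\le(C/k)^{k/6}$ for some $C$ and all large $k$. In particular, the convergence is R-superlinear.*

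*Proof* We first prove convergence. Let (21) hold on the ball of radius $2\epsilon$ about $w^*$. By (19), for all large $k$ we have $\rho(w^k)<c\epsilon$ and $\|\Delta w^{k+1}\|<\epsilon$. If such an iterate is within $\epsilon$ of $w^*$, the next one is within $2\epsilon$, and hence within $\epsilon$ by (21). So the sequence eventually stays in the ball, and (19) and (21) give $w^k\to w^*$.

Since $\rho(w^k)\to0$, there are infinitely many attempts. By (20) and (21), for large $j$ a cycle started at attempt $j$ lies within $C\epsilon_j$ of $w^*$.

Next we estimate the effect of such a cycle on the model. By Assumption 2(i),

$$\|h_i^F-F^*d_i^F\|+\|h_i^G-G^*d_i^G\|\le C\epsilon_j\delta.$$

The first relation in (15) gives $(Z^TA)^Th_i^D=h_i^F-e_i^F+e_{i-1}^F$ for $i=2,3$. Lemma 1(ii), with $X=F^*$ and $J=Z^TA$, therefore yields

$$\|h_i^D-D^*d_i^D\|\le C\big(\epsilon_j\delta+\|e_i^F\|+\|e_{i-1}^F\|\big).$$

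Define

$$V(\theta):=\kappa\|F-F^*\|_{\rm F}^2+\|G-G^*\|_{\rm F}^2+\|D-D^*\|_{\rm F}^2,$$

and apply Lemma 6 to each component. If $\kappa\ge1$ is large enough, the decrease in the first component absorbs the terms $\|e_i^F\|^2/\delta^2$ arising in the third. With $\omega_j:=\eta/\delta$, we obtain

$$V(\theta^+)\le V(\theta)-\tfrac12\omega_j^2+C\epsilon_j^2. \tag{22}$$

Suppose that there are infinitely many cuts. Then $\nu\to0$, so eventually $2\nu\le\mu(\theta^*)$, and $\theta^*$ lies in the half-space of every later cut. A cut raises its affine function by more than $\nu$, so it moves $\theta$ by at least $c\nu$. It changes either $F$ alone or $(G,D)$ alone. By the projection inequality, it thus decreases $V$ by at least $c\nu^2=c\nu_0^2/(1+q)$. These decreases have an infinite sum, whereas the increases allowed by (22) have a finite sum. This contradicts $V\ge0$.

Hence $\nu$ is eventually constant, every late attempt starts a cycle, and (22) gives $\sum_j\omega_j^2<\infty$. For a late cycle starting at $w^k$, (12) gives $\delta\le C\rho(w^k)$. Lemma 3 then shows that

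$$\rho(w^{k+3})\le C\omega_j\rho(w^k). \tag{23}$$

Since $\omega_j\to0$, eventually $\rho(w^{k+3})\le\rho(w^k)/2=\tau$. So from some index $k_0$ on, each cycle is followed at once by another. This proves (i), and (ii) follows from (21) and (23).

By (ii) and the inequality of arithmetic and geometric means,

$$\|w^{k_0+3n}-w^*\|\le(C/n)^{n/2}\|w^{k_0}-w^*\|,\qquad n\ge1.$$

By (12) and (21), the errors inside a cycle are at most a constant times the error at its start. Since $n=k/3+O(1)$, enlarging $C$ gives (iii). □

If second derivatives are available and the $x$-block may transmit the matrix $D$, no learning is needed. The *exact variant* of Algorithm 1 sets $\theta:=\theta(w^k)$ at the beginning of Step 2. If this model is undefined or has margin below $\nu$, it increases $q$ by one and goes to Step 4. Cuts and secant updates are omitted.

**Theorem 3** *Suppose that Assumption 1 holds. Then the conclusions of Theorem 1 hold for the exact variant. If it has a cluster point $w^*$ satisfying Assumption 2, then $w^k\to w^*$ and, for some $k_0$ and $C$,*

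$$\|w^{k_0+3j+3}-w^*\|\le C\|w^{k_0+3j}-w^*\|^2,\qquad j\ge0.$$

*If $f$ and $g$ are quadratic and $w^*$ satisfies Assumption 2, then one cycle with the exact model maps every starting point to $w^*$.*

*Proof* The proof of Theorem 1 and the first paragraph of the proof of Theorem 2 apply unchanged. By continuity, $\mu(\theta(w^k))\ge\mu(\theta^*)/2$ for large $k$. Hence $q$ increases only finitely often, and every late attempt starts a cycle.

In such a cycle, starting at $w^k$, all steps are at most $C\rho(w^k)$ by (12). Thus $\|e_i^F\|+\|e_i^G\|\le C\rho(w^k)^2$. By (15), $(Z^TA)^Th_i^D=Fd_i^F+e_{i-1}^F$. Since $D=S(F,Z^TA)$, Lemma 1(ii) gives $\|e_i^D\|\le C\|e_{i-1}^F\|$. Lemma 3 now yields $\rho(w^{k+3})\le C\rho(w^k)^2$. As before, the cycles eventually follow one another without interruption, and (21) gives the stated estimate.

In the quadratic case the same relations give $\eta=0$ from any starting point, so the cycle ends at a KKT point. This point is $w^*$, because the KKT matrix is nonsingular. □

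Our rule uses matrices outside the class studied in [7], varies them from sweep to sweep, and takes three sweeps per cycle. The last theorem explains these features. It holds for every $\beta>0$.

**Theorem 4** *Let $w^*$ be a KKT point of (1), and consider (3) with $P_k,Q_k\succ0$.*

(i) *Suppose that Assumption 1(i) holds, that the matrices are bounded, and that $H_k^x\succeq(\ell_f+\alpha)I$ and $H_k^y\succeq(\ell_g+\alpha)I$ for some $\alpha>0$. Then there is $c>0$ such that $\|w^{k+1}-w^*\|\ge c\|w^k-w^*\|$ for all $k$.*

*In the next two statements, let $f$ and $g$ be strongly convex quadratics.*

(ii) *For any constant matrices $H^x,H^y$, the starting points from which $w^k\to w^*$ R-superlinearly form an affine subspace of codimension at least $m$.*

(iii) *There are no matrices $H_0^x,H_0^y,H_1^x,H_1^y$ such that $w^2=w^*$ for every $w^0$.*

For quadratic kernels, the conditions on the matrices in (i) are implied by [7, Assumption 2].

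*Proof* (i) By (6),

$$H_k^y(y^k-y^*)-\big(\nabla g(y^k)-\nabla g(y^*)\big)=H_k^y(y^{k+1}-y^*)-B^T(\lambda^{k+1}-\lambda^*).$$

Taking the inner product with $y^k-y^*$ gives $\alpha\|y^k-y^*\|\le C\|w^{k+1}-w^*\|$. The second relation in (6) bounds $\|x^k-x^*\|$ in the same way. Then (3b) bounds $\|\lambda^k-\lambda^*\|$.

For (ii) and (iii), measure all variables from $w^*$. Let $P:=\nabla^2f+\beta A^TA$, $Q:=\nabla^2g+\beta B^TB$ and $s^k:=\lambda^k/\beta-Ax^k$. In the coordinates $(x,y,s)$, a sweep is the linear map

$$\begin{aligned}Q_ky^{k+1}&=(Q_k-Q)y^k+\beta B^Ts^k,\\
P_kx^{k+1}&=(P_k-P)x^k+\beta A^T(s^k-2By^{k+1}),\\
s^{k+1}&=s^k-By^{k+1}-Ax^{k+1}.\end{aligned} \tag{24}$$

Strong convexity gives $\beta AP^{-1}A^T\prec I$ and $\beta BQ^{-1}B^T\prec I$. We claim that, for symmetric $X$ and $Y$,

$$0\preceq X,Y\prec I\quad\Longrightarrow\quad T(X,Y):=\tfrac12\big[I+(I-2X)(I-2Y)\big]\ \text{ is nonsingular}. \tag{25}$$

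Indeed, $\|(I-2Y)p\|\le\|p\|$, with equality only if $Yp=0$, and likewise for $X$. So $(I-2X)(I-2Y)p=-p$ forces $Yp=Xp=0$, and hence $p=0$.

(ii) A constant linear iteration converges R-superlinearly to zero exactly on the generalized null space of its matrix, where it terminates. It suffices to show that this space contains no point $(0,0,s^0)$ with $s^0\ne0$. Suppose that it does. Then $\hat s(t):=\sum_ks^kt^k$ is a nonzero polynomial. Multiply (24) by $t^k$, sum over $k$, and eliminate $x$ and $y$. For large $t$ this gives

$$\frac{\hat s(t)-s^0}{t}=T\big(X(t),Y(t)\big)\hat s(t), \tag{26}$$

where

$$X(t):=\beta A\big(P_0-t(P_0-P)\big)^{-1}A^T,\qquad Y(t):=\beta B\big(Q_0-t(Q_0-Q)\big)^{-1}B^T.$$

Let $p_i$ be orthonormal eigenvectors of $Q^{-1/2}Q_0Q^{-1/2}$ with eigenvalues $\xi_i$, and put $a_i:=\sqrt\beta BQ^{-1/2}p_i$. As $t\to\infty$,

$$Y(t)=\sum_i\frac{a_ia_i^T}{\xi_i-t(\xi_i-1)}\ \longrightarrow\ Y_\infty:=\sum_{\xi_i=1}a_ia_i^T,\qquad0\preceq Y_\infty\preceq\beta BQ^{-1}B^T\prec I.$$

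Similarly, $X(t)\to X_\infty$ with $0\preceq X_\infty\prec I$. Divide (26) by $t^{\deg\hat s}$ and let $t\to\infty$. Then $T(X_\infty,Y_\infty)$ annihilates the leading coefficient of $\hat s$, which contradicts (25).

(iii) If $w^2=0$, the last line of (24) gives $s^1=0$. With $X:=\beta AP_0^{-1}A^T$ and $Y:=\beta BQ_0^{-1}B^T$, we have

$$s^1=T(X,Y)s^0-(I-2X)B(I-Q_0^{-1}Q)y^0-A(I-P_0^{-1}P)x^0.$$

Suppose that this vanishes identically. Then $T(X,Y)=0$, so $I-2X$ is nonsingular. The other two coefficients give $BQ_0^{-1}=BQ^{-1}$ and $AP_0^{-1}=AP^{-1}$. Hence $0\preceq X,Y\prec I$, again contradicting (25). □

## 4 Conclusions

Under Assumptions 1 and 2, the ADMM-based SQP iteration converges superlinearly with one sweep per QP, a fixed penalty and no line search, provided that its Hessian approximations are suitably chosen. Gradients, the usual ADMM vectors and a few scalars suffice to construct them. Simply using the exact Hessians does not achieve this. One block must periodically take account of the curvature of the other, and (9) does so while keeping the subproblem strictly convex. For strongly convex quadratic problems satisfying Assumption 1, three is exactly the least number of sweeps (3) that solves the problem with matrices independent of the starting point.

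Our superlinear rates are asymptotic, and we have not studied numerical performance. We leave open whether the rank condition on $B$ can be weakened to full row rank of $[A\ B]$, and whether similar cycles exist for more than two blocks or for inequality constraints.
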